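# Multilayer Correlation Clustering and MinMax Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find one clustering that agrees with $L$ given similarity functions under a minmax or weighted $p$-norm criterion, where $L$ is part of the input. For similarities obeying the probability constraints, we give a randomized polynomial time $(1.44+\varepsilon)$-approximation, improving on $3.3865+\varepsilon$. If the triangle inequality also holds, the ratio is $5/4+\varepsilon$. This covers minmax consensus clustering, for which only a ratio slightly below $2$ was known.

## I. Introduction

Correlation clustering [4] asks for a partition that disagrees as little as possible with given pairwise similarities. Under the *probability constraints*, separating a pair $e$ costs $w_e\in[0,1]$ and joining it costs $1-w_e$. The problem is APX-hard [7]. Pivoting on a linear programming solution gives the ratios $2.5$ [1] and $2.06$ [8]. Stronger relaxations give, up to an additive $\varepsilon$, the ratios $1.994$ [10], $1.73$ [9], $1.485$ [6] and $1.3865$ [12]. Results for $0/1$ weights carry over to probability weights by a reduction in [8]. When $w$ is an average of partitions, the problem is called consensus clustering.

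Similarities often come from several sources, such as the layers of a network or different groups of annotators. Averaging them may sacrifice one source entirely. Miyauchi et al. [17] therefore keep the $L$ *layers* $w^1,\dots,w^L$ apart. With $d_k(\pi)$ denoting the disagreement of a clustering $\pi$ with layer $k$, the problem is

$$\textbf{Multilayer:}\qquad \min_\pi\ \big\|(\lambda_1d_1(\pi),\dots,\lambda_Ld_L(\pi))\big\|_p ,$$

where $p\in[1,\infty]$ is fixed and we allow weights $\lambda_k>0$. If $p=\infty$, the weights are equal and every layer is a partition, this is minmax (or center) consensus clustering.

Two algorithms for probability weights appear in [17]. One has ratio $4$. The other has ratio $\alpha+2$, where $\alpha$ is any ratio for a single layer. With [12] the latter now gives $3.3865+\varepsilon$, and this bound cannot fall below $3$. The authors of [17] proposed pivot rounding as another route, and left open how its triangle-based analysis could be extended to several layers. For minmax consensus clustering, any input partition is a $2$-approximation, and Das and Kumar [11] obtained a ratio slightly below $2$.

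Our main results extend pivot rounding to any number of layers. They give the ratio $1.44+\varepsilon$ in general, and $5/4+\varepsilon$ under the triangle inequality. The first of these remains a little above the single-layer ratio of [12].

The starting point is the method of Li and Milenkovic [15] for minmax rank aggregation, which builds on [18]. It solves a convex program with one cost per class of rankings. It then pivots deterministically, comparing the cost $A^k$ of a step with the fractional cost $B^k$ that the step removes, for all classes $k$ together. Two difficulties must be overcome in our setting.

- Averaging provides a good step for each layer, but not necessarily a common one. We choose a step that is good for a mixture of the layers, and adjust the mixture by multiplicative weights [2].
- The convex program has integrality gap at least $2$, as in [15]. We show that only a logarithmic number of bits about the large clusters must be guessed to get past this gap.

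We also use cluster-based rounding, pair budgets and preclustering [6], [9], the localization procedure of [12], and linearization by sampling [3]. The idea that a few inputs expose all relevant coordinates comes from the closest string problem [14]. Guessing influential variables to serve several objectives appears in [5].

## II. Mathematical Preliminaries

Let $V$ be a set of $n$ elements. A *layer* assigns a rational $w_e\in[0,1]$ to each pair $e$ of elements. It is *metric* if $1-w$ satisfies the triangle inequality. We identify a clustering $\pi$ with the vector in which $\pi_e=1$ if $e$ lies inside a cluster and $\pi_e=0$ otherwise. Clusterings and their averages are metric layers.

For a vector $y$ with entries in $[0,1]$ we always write $x=1-y$, and we set

$$d_e^k=w_e^kx_e+(1-w_e^k)y_e,\qquad d_k(y)=\sum_e d_e^k=\sum_e w^k_e+\sum_e c^k_ey_e,$$

where $c_e^k=1-2w_e^k\in[-1,1]$. For a clustering, $d_k(\pi)=\|\pi-w^k\|_1$. We drop the index $k$ when only one layer is involved.

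**Definition 2.1** ([6]). A *fractional clustering* assigns weights $z_S\ge0$ to nonempty sets $S\subseteq V$ so that $\sum_{S\ni v}z_S=1$ for all $v$. Its pair vector is $y_{uv}=\sum_{S\ni u,v}z_S$.

Here $x_{uv}$ is the weight of the sets containing $u$ but not $v$, so $x$ satisfies the triangle inequality.

We use two known results.

- A single layer can be $4$-approximated in deterministic polynomial time [17].
- If a function $f$ of independent variables changes by at most $a_i$ when its $i$-th variable changes, then $\mathbb P(f>\mathbb Ef+s)\le\exp(-2s^2/\sum_i a_i^2)$. This is McDiarmid's inequality [16].

Throughout, $\pi^*$ is an optimal clustering and $\varepsilon\in(0,1/2]$ is a fixed rational. We put $\rho=1.44$ for arbitrary layers (Case I) and $\rho=5/4$ for metric layers (Case II). Constants in $O(\cdot)$ are absolute, and those in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$.

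## III. Approximate Multilayer Clustering

**Theorem 3.1.** For every fixed $\varepsilon$, there is a randomized algorithm that runs in time polynomial in the input size and returns a $(\rho+\varepsilon)$-approximate solution of **Multilayer** with probability at least $1/2$.

We first round fractional clusterings whose sets are small. We then confine the clusters of a near-optimal solution to known regions. Finally, we guess enough about the large clusters to reduce to the first case.

### A. Small clusters

Let $z$ be a fractional clustering, given as a list, whose sets have at most $D$ elements, where $D\ge1$. For *budget functions* $b^+,b^-$, define

$$\alpha_e^k=\frac{2x_ew_e^k+y_e(1-w_e^k)}{1+x_e},\qquad \beta_e^k=w_e^k\,b^+(x_e)+(1-w_e^k)\,b^-(x_e).$$

Let $U$ be the set of unclustered elements. Making $C\subseteq U$ a cluster *decides* all pairs of $U$ that meet $C$. Let $A^k(C)$ be the disagreement with layer $k$ on these pairs, and let $B^k(C)$ be the sum of their budgets $\beta_e^k$.

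Single-layer algorithms [6], [12] return the better of a cluster-based and a pivot-based rounding. With several layers, which one is better depends on the layer, so we run the two in sequence.

The first phase has $R=\lceil4n^2/\varepsilon\rceil$ rounds. Put $\theta=T/R$, where $T\le5/4$ is a constant. When $j$ rounds remain, an undecided pair holds the *reserve*

$$(1-m_j)\alpha_e^k+m_j\beta_e^k,\qquad m_j=(1-\theta(1+x_e))^j .$$

Let $\Psi^k$ be the disagreement on the decided pairs plus the reserves of the undecided pairs. Let $X^k$ be the change in $\Psi^k$ caused by a move. The bound $H=O(D^2)$ used below is fixed in the proof.

> **ML-Round**$(z)$
>
> 1: Set $U=V$ and $\omega_k=1$ for all $k$. After every move, multiply $\omega_k$ by $1+\varepsilon X^k/H$.
>
> 2: In each of $R$ rounds, either do nothing or make $S\cap U$ a cluster for some $S$ with $z_S>0$. Take the move that minimizes $\sum_k\omega_kX^k$.
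>
> 3: While $U\ne\emptyset$, make a cluster of a nonempty $C\subseteq U$ with $\sum_k\omega_k(A^k(C)-B^k(C))\le0$.

**Theorem 3.2.** One can find in deterministic polynomial time a clustering $\pi$ such that, for all $k$,

$$d_k(\pi)\le(\rho+O(\varepsilon))\,d_k(y)+O(D^2\ln(2L)/\varepsilon).$$

The proof rests on the following statement about one layer.

**Lemma 3.3.** In each of Cases I and II there are $T\le5/4$ and budget functions with $0\le b^+(x)\le8x$ and $0\le b^-(x)\le8(1-x)$ such that, for every layer of the respective type:

(a) given a nonempty $U$, one can find in polynomial time a nonempty $C\subseteq U$ with $A(C)\le B(C)$;

(b) $(1-m)\alpha_e+m\beta_e\le\rho\, d_e$ for every pair $e$, where $m=\exp(-T(1+x_e))$.

*Proof of Theorem 3.2.* We first bound the degrees. In a layer $w$, let $Z$ be the set of elements $u$ with $\sum_vw_{uv}>20D$. Obtain $w'$ by setting to zero all pairs that meet $Z$. If $w$ is metric, so is $w'$. The removed weight $\sigma$ is at least $10D|Z|$, and $\sum_vy_{uv}\le D$ for every $u$. Writing $d'$ for the disagreement with $w'$, we get

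$$d(\pi)\le d'(\pi)+\sigma,\qquad d(y)\ge d'(y)+\sigma-2D|Z|\ge d'(y)+\tfrac45\sigma .$$

Since $\rho\ge5/4$, the claim for $w'$ implies the claim for $w$. We therefore run ML-Round on the modified layers, which satisfy $\sum_{e\ni u}d_e^k\le21D$.

Every move has $\sum_k\omega_kX^k\le0$. In Step 2, suppose that $S$ were chosen with probability $\theta z_S$, and nothing were done otherwise. An undecided pair would be decided with probability $\theta(1+x_e)$, at conditional expected cost $\alpha_e^k$. By the definition of the reserves, $\mathbb EX^k=0$ for every $k$, so the best move has the stated property. In Step 3, $X^k=A^k(C)-B^k(C)$ is affine in $w^k$. We obtain $C$ by applying Lemma 3.3(a) to the layer $\sum_k\omega_kw^k/\sum_k\omega_k$.

Every move is also small. For the averaged layer,

$$\tfrac12|C|(|C|-1-20D)\le A(C)\le B(C)\le168D|C|,$$

so $|C|\le357D$ in Step 3, while $|C|\le D$ in Step 2. Reserves lie in $[0,8d_e^k]$, and the passing of one round changes them by at most $8\theta n^2=O(1)$ in total. Hence $|X^k|\le H$ for a suitable $H=O(D^2)$.

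The sum of the weights never increases, so $\omega_k\le L$ at the end. Using $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$ and summing over the moves gives

$$\sum X^k\le\varepsilon\sum|X^k|+H\ln L/\varepsilon .$$

A reserve changes monotonically until it is replaced by the cost of its pair. Thus $\sum|X^k|\le d_k(\pi)+16d_k(y)$. The final value of $\Psi^k$ is $d_k(\pi)$. Its initial value is at most $(\rho+O(\varepsilon))d_k(y)$, by Lemma 3.3(b) and $|m_R-m|=O(1/R)$. Rearranging proves the theorem. ∎

*Proof of Lemma 3.3.* For (a), we choose a uniform pivot $u\in U$ and a random set $C\ni u$, and show that $\mathbb E[B-A]\ge0$. As in [1], $|U|\,\mathbb E[B-A]$ is a sum of two kinds of terms. A *pair term* is the contribution of $uv$ under the pivot $u$. A *triangle term* adds, over the three pivots in a triangle, the contribution of the opposite pair. We show that all terms are nonnegative.

In both cases $C$ is a mixture of polynomially many product distributions, and $B-A$ is quadratic in the membership indicators. The method of conditional expectations then finds the required set.

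Number the pairs of a triangle $1,2,3$, and let $\{i,j,l\}=\{1,2,3\}$. We call a pair $+$ if its weight is $1$ and $-$ if its weight is $0$. One computation serves both cases. Suppose that in a $+++$ triangle an endpoint of pair $i$ joins the other endpoint, as pivot, with probability $p_i$, and that $b^+(x_i)=2(1-p_i)$. Let $s_i$ be the probability that both endpoints of pair $i$ stay outside $C$ under the opposite pivot. The triangle term is

$$\sum_i\big[2(1-p_i)(1-s_i)-(2-p_j-p_l-2s_i)\big]=2\sum_ip_is_i\ge0.\tag{1}$$

Part (b) is affine in $w_e$, so we check it only for $w_e\in\{0,1\}$.

**Case I: arbitrary layers.** Let $g(s)=\mathbb P(\mathrm{Bin}(9,s)\ge5)$. Then $g(s)+g(1-s)=1$, and $g'(s)=630s^4(1-s)^4$ has maximum $\kappa=g'(1/2)=315/128$. Set

$$T=\tfrac54,\qquad b^+(x)=2g(x),\qquad b^-(x)=\begin{cases}6.5\,y,& y\le2/5,\\ 1+2g(x),& y>2/5.\end{cases}$$

These functions obey the stated bounds. If $y_e>2/5$, raising $w_e$ to $1$ lowers $\beta_e$ by exactly $1-w_e$ and lowers the cost of $e$ by at most that much. For (a) we may therefore assume that $w_e<1$ only when $y_e\le2/5$.

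Given $u$, draw nine independent sets $S\ni u$ with probabilities $z_S$. Independently mark each pair $+$ with probability $w_e$, and $-$ otherwise. An element $v\in U$ joins $C$ if $uv$ is marked $+$ and $v$ lies in at least five of the sets. Put $p_e=g(y_e)$.

A pair containing the pivot has expected cost $w_e(1-p_e)+2w_e(1-w_e)p_e$. This is at most $\beta_e$, because $2p_e\le6.5y_e$.

The triangle term is multilinear in the three weights, so we may condition on the marks. With at most one $+$ pair there is no cost, and (1) covers $+++$.

It remains to treat the case where only pair $1$ is $-$, so that $y_1\le2/5$. Under the opposite pivot, let $q$ be the probability that both endpoints of pair $1$ join, and let $W=p_2+p_3-q$ be the probability that at least one does. The triangle term equals

$$6.5y_1W+2(1-p_2)p_3+2(1-p_3)p_2-(q+p_2+p_3)=(1+6.5y_1)W-4p_2p_3 .$$

Since $(1-W)(W-q^2)\ge0$, we have $4p_2p_3\le(W+q)^2\le W(1+q)^2$. It thus suffices to show $q(2+q)\le6.5y_1$.

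Let $\tau\le y_1$ be the weight of the sets containing the whole triangle. If both endpoints join, then the one on pair $2$ lies in at least five sets, and at most four sets contain it without the other. As $g'$ is symmetric and unimodal,

$$q\le g(y_2)-g(y_2-\tau)\le Q(y_1),\qquad Q(s):=2g\big(\tfrac{1+s}2\big)-1 .$$

The function $Q$ is increasing and concave, with $Q(0)=0$, $Q'(0)=\kappa$, $Q(1/4)<0.567$ and $Q(2/5)<0.803$. Hence $Q(s)(2+Q(s))$ is at most $2.567\kappa s$ on $[0,1/4]$, and at most $2.803\cdot2.268\,s$ on $[1/4,2/5]$. Both are at most $6.5s$, which proves (a).

For $w_e=1$ and $x>0$, part (b) reads

$$(1+x)\,g(x)/x\le f(x):=1+(0.72x-0.28)\,e^{5(1+x)/4}.\tag{2}$$

All derivatives of $f$ are positive on $[0,1]$, and $f(0)>0$, $f'(0)>1.29$. For $x\le1/5$, the bound $g(x)\le126x^5$ shows that the left side is at most $1.21x\le f(x)$.

For $x\ge1/5$, note that

$$\frac{g(x)}{xg'(x)}=\int_0^1t^4\Big(\frac{1-tx}{1-x}\Big)^4dt$$

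is increasing, so $\ln g$ is concave in $\ln x$. The tangent at $x=1/2$ and the weighted AM–GM inequality give, for $x=1/2+s$,

$$g(x)/x\le(2x)^{\kappa-1}\le(3-\kappa)(2x)+(\kappa-2)(2x)^2=1+\tfrac{187}{64}s+\tfrac{59}{32}s^2 .$$

Also, $f$ is at least its cubic Taylor polynomial at $1/2$, which is

$$1+e^{15/8}\big(\tfrac2{25}+\tfrac{41}{50}s+\tfrac{77}{80}s^2+\tfrac{113}{192}s^3\big).$$

The slack in (2) is therefore at least

$$(0.0216\ldots)-(0.0357\ldots)s+s^2\big((0.5887\ldots)+(1.994\ldots)s\big).$$

For $0\le s\le0.5$, the first two terms have a positive sum and the last is nonnegative. For $-0.3\le s\le0$, the last term exceeds $-0.001$. This proves (2).

For $w_e=0$ and $y>0$, we need

$$\frac{1-m}{1+x}+\frac{m\,b^-(x)}{y}\le1.44.$$

The first summand equals $\int_0^Te^{-t(1+x)}dt$, so it is decreasing. At $x=0,\frac12,\frac35$ it is below $0.714$, $0.565$, $0.541$, respectively. For $x\ge3/5$, the second summand is at most $6.5e^{-2}<0.88$. On $[0,3/5]$, the function $m/y$ is log-convex and below $0.34$ at both ends. Moreover, $b^-\le2$ on $[0,1/2]$ and $b^-\le2.5$ on $[1/2,3/5)$. In increasing order of $x$, the three ranges give totals below $1.40$, $1.42$ and $1.43$.

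**Case II: metric layers.** Set

$$T=\tfrac56,\qquad b^+(x)=2x^2,\qquad b^-(x)=(2-y^2)(1-x^2)\le4y.$$

Each $v\in U$ joins the pivot independently with probability $p_{uv}=1-x_{uv}^2$. Pair terms are nonnegative, since $b^+(x_e)\ge1-p_e$ and $b^-(x_e)\ge p_e$.

The rule ignores $w$, so the triangle term is affine in $(w_1,w_2,w_3)$. Up to symmetry, the polytope of metric triples has the vertices $+++$, $+--$ and $---$. The first is covered by (1). For $---$, the term is at least $p_1p_2+p_1p_3+p_2p_3-3p_1p_2p_3\ge0$. If only pair $1$ is $+$, the term expands to

$$p_2\big[x_1^2+p_3-y_2^2p_1+(1-y_2^2)x_1^2p_3\big]$$

plus the same expression with $2$ and $3$ exchanged. It suffices to show $x_1^2+1-x_3^2\ge(1-x_2)^2$. This is clear if $x_3\le x_2$. Otherwise $x_1\ge x_3-x_2>0$, and the left side is at least $1-2x_2x_3+x_2^2\ge(1-x_2)^2$. This proves (a).

Part (b) amounts to

$$(5x-3)/m\ge8(x^2+x-1),\qquad(1+5x)/m\ge16x+16x^2-4x^4 .$$

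The function $1/m$ is convex. Its tangent at $3/5$ gives $1/m\ge\frac58(3+5x)$, and checking the endpoints gives $1/m\le2.4+2.5x$ on $[0,3/5]$.

The slack in the first inequality is thus at least $4.5x^2-3.5x+0.8$ for $x\le3/5$, and at least $7.625x^2-8x+2.375$ for $x\ge3/5$. Using $4x^4\ge3x^2-9/16$, the slack in the second is at least $2.625x^2-3.5x+1.3125$. All three quadratics have negative discriminant. ∎

*Remark 3.1.* The additive term in Theorem 3.2 cannot be dropped. Take two elements and two layers with weights $0$ and $1$. The point $y=1/2$ has minmax cost $1/2$, whereas both clusterings have minmax cost $1$.

### B. Locating the clusters

**Definition 3.4.** A *skeleton* with parameters $\Delta\ge1$ and $\Lambda\ge2$ consists of disjoint nonempty *cores* $F_i\subseteq V$, a set $N_i$ for each core, and a set $N(u)\ni u$ for each *free* element $u$. An element is free if it lies in no core. The sets $N_i$ and $N(u)$ contain only free elements and satisfy

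$$|N_i|\le|F_i|,\qquad\sum_i|N_i|^2\le\varepsilon\Delta,\qquad\sum_i|N_i||F_i|+\sum_u|N(u)|\le\Lambda\Delta .\tag{3}$$

A clustering *fits* the skeleton if:

- each core has a cluster $C$ with $F_i\subseteq C\subseteq F_i\cup N_i$; and
- every other cluster $C$ with $|C|\ge2$ satisfies $C\subseteq N(u)$ and $|N(u)|\le\Lambda|C|$ for all $u\in C$.

We call these clusters *cored* and *loose*, respectively.

**Lemma 3.5.** For some $\Lambda=O_\varepsilon(1)$, one can list clusterings and skeletons in polynomial time so that the following holds. Either $\pi^*$ is listed, or some listed skeleton has $\Delta\le5\min_kd_k(\pi^*)$ and is fitted by a clustering $\pi'$ with $d_k(\pi')\le(1+15\varepsilon)d_k(\pi^*)$ for all $k$.

*Proof.* List a $4$-approximation for each single layer. Let $P$ be the one for the layer that minimizes $d_k(\pi^*)$. Let $I$ be the set of pairs on which $P$ and $\pi^*$ differ, and put $\Delta=|I|\le5\min_kd_k(\pi^*)$. We may assume $\Delta\ge1$.

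Call layer $k$ *near* if $d_k(P)\le\Delta/\varepsilon$. For a near layer, the set $E_k=\{e:|w_e^k-P_e|>1/2\}$ has at most $2\Delta/\varepsilon$ pairs. Start with $E=\emptyset$, and add $E_k$ to $E$ as long as some near layer has $|(I\cap E_k)\setminus E|>\varepsilon\Delta$. There are at most $1/\varepsilon$ additions, so $|E|\le2\Delta/\varepsilon^2$. The algorithm tries all $P$, all $\Delta\le n^2$ and all unions of at most $1/\varepsilon$ sets $E_k$.

*Cores.* Put $\delta=\varepsilon^2/100$. Let $G$ be the graph whose edges are the pairs in $E$ and the pairs joined by $P$, and let $h(v)=1+\deg_G(v)$. Call a cluster $K$ of $P$ *solid* if

$$\mathrm{vol}(K):=\sum_{v\in K}\deg_E(v)\le\delta^4|K|^2.$$

Its core is $F_K=\{v\in K:\deg_E(v)\le\delta|K|\}$. Let $N_K$ consist of $K\setminus F_K$ and the free elements outside $K$ that have at least $\delta|K|$ neighbors in $K$. Edges of $G$ leaving $K$ lie in $E$, so

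$$|N_K|\le\frac{2\,\mathrm{vol}(K)}{\delta|K|}\le2\delta^3|K| .$$

Hence $|N_K|\le|F_K|$, $\sum|N_K||K|\le\Delta/\delta^2$ and $\sum|N_K|^2\le2\delta\Delta\le\varepsilon\Delta$. In any cluster $K$ of $P$, the number of free elements times $|K|$ is at most $\mathrm{vol}(K)/\delta^4$. Therefore

$$\sum_{v\text{ free}}h(v)\le4|E|/\delta^4\le\Delta/\delta^5 .\tag{4}$$

*The clustering.* Let $\pi'$ minimize

$$\Phi(\pi)=\big|\{e\notin I\setminus E:\pi_e\ne\pi_e^*\}\big|+\varepsilon\|\pi-P\|_1+\delta^6\sum_{\substack{v\text{ free,}\\ \text{not a singleton in }\pi}}h(v).$$

Then $\Phi(\pi')\le\Phi(\pi^*)\le2\varepsilon\Delta$. On a pair of $I\setminus E$, the clustering $\pi'$ can differ from $\pi^*$ only by agreeing with $P$. This harms a near layer $k$ only if the pair lies in $E_k$. So $d_k(\pi')\le d_k(\pi^*)+3\varepsilon\Delta$ for near layers.

For any other layer, $d_k(\pi^*)\ge\Delta/(2\varepsilon)$, while $\|\pi'-\pi^*\|_1\le3\Delta$. The cost bound follows in both cases.

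We now show that $\pi'$ fits. Changing one pair raises the first two terms of $\Phi$ by at most $2$. Bringing a pair outside $E$ into agreement with $P$ lowers them by at least $\varepsilon$. Since splitting a cluster $C$ of $\pi'$ cannot lower $\Phi$, we obtain:

(i) for every $Y\subseteq C$, at least $\frac\varepsilon3|Y||C\setminus Y|$ edges of $G$ join $Y$ to $C\setminus Y$;

(ii) if $v\in C$ is free and $|C|\ge2$, then $h(v)\le2|C|/\delta^6$.

By (i), each $v\in C$ is equal or adjacent to at least $\varepsilon|C|/3$ elements of $C$.

*Cored clusters.* Let $K$ be solid, with $s=|K|$. Suppose that $\pi'$ differs from $P$ on $a$ pairs that meet $K$. Making $K$ a cluster changes exactly these pairs, and raises the third term of $\Phi$ by at most $2\delta^6s^2$. Thus

$$\varepsilon a\le(2+\varepsilon)\,\mathrm{vol}(K)+2\delta^6s^2,$$

which gives $a\le\delta s^2/2$. Averaging over the elements of $K$, we find a cluster $C$ of $\pi'$ with $|C\triangle K|\le\delta s$.

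Suppose that $v\in F_K\setminus C$. Then $\delta s\ge1$ and $|C|\ge2$, so moving $v$ to $C$ does not raise the third term. Among the changed pairs, at most $\delta s$ lie in $E$ and at most $\delta s$ move away from $P$. At least $(1-2\delta)s$ lie outside $E$ and move towards $P$. So $\Phi$ changes by at most $4\delta s-\varepsilon(1-2\delta)s<0$, a contradiction. Hence $F_K\subseteq C$.

Most of $C$ lies in $K$, so different cores lie in different clusters, and $C\setminus F_K$ is free. By (i), every $v\in C\setminus K$ has at least $\frac\varepsilon3(1-\delta)s-\delta s\ge\delta s$ neighbors in $K$. Thus $C\subseteq F_K\cup N_K$.

*Loose clusters.* We adapt the threshold closure of [12]. For a free $u$, call $v$ *eligible* if it is free and $h(v)\le h(u)/\delta^7$. Start with the eligible elements equal or adjacent to $u$. In one step, add all eligible elements with at least $\delta^7h(u)$ neighbors in the current set. Let $N(u)$ be the result of $\lceil\frac6\varepsilon\ln\frac6\varepsilon\rceil+1$ steps.

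Each step multiplies the size by at most $1+\delta^{-14}$, so $|N(u)|=O_\varepsilon(h(u))$. Together with (4) and (ii), this gives the remaining size bounds.

Let $C\ni u$ be a cluster without a core, with $s=|C|\ge2$. All $v\in C$ satisfy $\varepsilon s/3\le h(v)\le2s/\delta^6$, so they are eligible. The part $Y$ of $C$ reached so far has $|Y|\ge\varepsilon s/3$. By (i), at least an $\varepsilon/6$ fraction of $C\setminus Y$ has at least

$$\varepsilon|Y|/6\ge\varepsilon^2s/18\ge\delta^7h(u)$$

neighbors in $Y$, and these elements are added. Before the last step we therefore have $|C\setminus Y|\le\varepsilon s/6$. Each remaining element then has at least $\varepsilon s/6$ neighbors in $Y$, so $C\subseteq N(u)$. ∎

### C. Clusters of arbitrary size

*Proof of Theorem 3.1.* We describe one trial for a given skeleton, and analyze it for the skeleton and clustering $\pi'$ of Lemma 3.5. Put $\ell=\lceil\ln2L\rceil$. By (3), the loose clusters satisfy $\sum|C|^2\le\Lambda\Delta$. For any choice of one *leader* $u$ in each of them, it follows that

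$$\sum_{\text{leaders }u}|N(u)|^2\le\Lambda^3\Delta .\tag{5}$$

**Step 1: Choosing a threshold.** Give a cored cluster the values $s=|F_i|$ and $\nu=|N_i|$. Give a loose cluster the values $s=|C|$ and $\nu=\Lambda|C|$. Then $\sum\nu s\le\Lambda^2\Delta$. Call such a cluster *large* if $s>D$, and *small* otherwise.

We try for $D$ the $\lceil2\Lambda^2/\varepsilon\rceil$ largest integer powers of two that satisfy $D^2\le\varepsilon^2\Delta/(\Lambda^2\ell)$. Values below $1$ are allowed. Summed over these choices, $D\sum_{\text{large}}\nu$ is at most $2\sum\nu s$. One choice therefore satisfies

$$D\sum_{\text{large}}\nu\le\varepsilon\Delta,\qquad\Delta/D^2=O_\varepsilon(\ell).\tag{6}$$

**Step 2: Guessing the large clusters.** A *template* $t=(F_t,N_t,\mu_t)$ consists of a core or the empty set, a set of free elements, and a vector $\mu_t\in\mathbb R^{N_t}$. Let $c_t^k$ be the symmetric matrix $(c_{uv}^k)_{u,v\in N_t}$, with zero diagonal. Each core with $|F_i|>D$ receives the *large template* $(F_i,N_i,0)$.

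Select each free $u$ with $|N(u)|>D$ independently with probability $1/(2|N(u)|)$. These probabilities sum to at most $\Lambda\Delta/(2D^2)$. There are at most $\Lambda\Delta/D^2$ large loose clusters, and within each the probabilities sum to at least $1/(2\Lambda)$. So with probability at least

$$(2e\Lambda)^{-\Lambda\Delta/D^2}=2^{-O_\varepsilon(\ell)}$$

we select exactly one leader from each large loose cluster, and nothing else. Assume that this happens.

Given $C\subseteq N_t$, draw $r'$ independent uniform elements of $N_t$. Let $\mu$ be $|N_t|/r'$ times the sum of the unit vectors of those samples that lie in $C$. Each coordinate of $c_t^k\mu$ is an unbiased average of $r'$ independent terms bounded by $|N_t|$. Hence

$$\mathbb E\|c_t^k(\mathbf 1_C-\mu)\|_1\le|N_t|^2/\sqrt{r'} .\tag{7}$$

Put $r=\lceil\Lambda^6/\varepsilon^2\rceil$. A selected leader $u$, with cluster $C$, receives the large template $(\emptyset,N(u),\mu_t)$. The vector $\mu_t$ is formed as above from $r_t=\lceil r|N(u)|^2/D^2\rceil\ge r$ samples.

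By (5) and (7), the sum of $\|c_t^k(\mathbf 1_C-\mu_t)\|_1$ over these templates has mean at most $\varepsilon\Delta$. One sample changes it by at most $2|N_t|^2/r_t$, and the squares of these bounds sum to at most $4D^2\Lambda^3\Delta/r$. By McDiarmid's inequality, the sum exceeds $2\varepsilon\Delta$ with probability at most $e^{-2\ell}$. With probability at least $3/4$, it is at most $2\varepsilon\Delta$ for all layers.

The algorithm does not know which samples lie in $C$, and guesses this with fair coins. By (5) and (6), there are only $O_\varepsilon(\ell)$ samples in total.

Write $s_t=|F_t|+|N_t|$. By (3) and (5), the large templates satisfy

$$\sum_t|N_t|s_t\le2\Lambda^3\Delta .\tag{8}$$

Call a large template *heavy* if $s_t>D':=\varepsilon^2\Delta/(8\Lambda^3\ell)$. By (8), heavy templates have $\sum|N_t|=O_\varepsilon(\ell)$. We guess their clusters exactly, again with fair coins. Altogether, Step 2 succeeds with probability at least $2^{-O_\varepsilon(\ell)}$.

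**Step 3: The convex program.** Let $V_1$ be the union of $F_t\cup N_t$ over the large templates, and let $V_0=V\setminus V_1$. Add the following polynomially many templates:

- $(F_i,N_i\cap V_0,0)$ for every remaining core;
- $(\emptyset,N,\mu)$ for every free $u$ with $|N(u)|\le\Lambda D$ and $N=N(u)\cap V_0\ne\emptyset$, and every $\mu$ that is $|N|/r$ times a sum of at most $r$ unit vectors;
- $(\emptyset,\{v\},0)$ for every free $v$.

The variables are $z_t\in[0,1]$ and $a_t\in[0,z_t]^{N_t}$. We require $\sum_ta_{tv}=1$ for every free $v$. We set $z_t=1$ whenever $t$ is large or has a core. For heavy $t$, we fix $a_t$ to the guessed indicator vector.

A feasible point defines a fractional clustering. Template $t$ gives weight $z_t$ to the random set that contains $F_t$ and includes each $v\in N_t$ independently with probability $a_{tv}/z_t$. Empty sets are discarded. The resulting pair vector $y$ satisfies

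$$d_k(y)=\sum_ew_e^k+\sum_t\Big(\sum_{e\subseteq F_t}c_e^k+\sum_{u\in F_t,\,v\in N_t}c_{uv}^ka_{tv}+\frac{a_t^{\mathsf T}c_t^ka_t}{2z_t}\Big),$$

where the last summand is zero if $z_t=0$. Define $q_k$ by replacing that summand with

$$\tfrac12a_t^{\mathsf T}c_t^k\mu_t+\tfrac12\|c_t^k(a_t-z_t\mu_t)\|_1 .$$

The function $q_k$ is convex and piecewise linear. Since $a_t/z_t$ has entries in $[0,1]$,

$$d_k(y)\le q_k\le d_k(y)+\sum_t\|c_t^k(a_t-z_t\mu_t)\|_1 .\tag{9}$$

We minimize the convex function $\|(\lambda_kq_k)_k\|_p$ to additive accuracy $\varepsilon\|\lambda\|_p$, which takes polynomial time. If the program is infeasible, the trial is abandoned.

To bound the optimum, take $\pi'$ and make a singleton of every element of $V_1$ that lies in a small cluster. There are at most $\sum_{\text{large}}\nu$ such elements, all of them free, and small clusters have at most $2D$ elements. By (6), at most $2\varepsilon\Delta$ pairs change.

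Represent each resulting cluster $C$ by its templates, with $a_t=z_t\mathbf 1_{C\setminus F_t}$. Large clusters, cored clusters and free singletons use one template with $z_t=1$. For what remains of a small loose cluster, fix a leader and let $z_t$ be the probability that $r$ samples produce $\mu_t$.

In the error sum of (9), cores contribute at most $\varepsilon\Delta$ by (3). Small loose clusters contribute at most $\varepsilon\Delta$ by (5) and (7). Large loose clusters contribute at most $2\varepsilon\Delta$ by Step 2. This feasible point therefore has

$$q_k\le d_k(\pi')+6\varepsilon\Delta\le(1+O(\varepsilon))\,d_k(\pi^*)\quad\text{for all }k.\tag{10}$$

**Step 4: Rounding.** Now let $y$ and $q_k$ refer to the computed solution. No template meets both $V_0$ and $V_1$, so we round the two parts separately.

On $V_1$, every free $v$ independently joins template $t$ with probability $a_{tv}$, and each template forms one cluster together with its core. The expected disagreement on $V_1$ equals that of $y$.

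Only choices of non-heavy templates are random. Changing the choice of $v$ changes a disagreement by at most $2\max s_t$, where the maximum is over the non-heavy large templates with $v\in N_t$. By (8), the squares of these bounds sum to at most $8D'\Lambda^3\Delta=\varepsilon^2\Delta^2/\ell$. By McDiarmid's inequality, with probability at least $3/4$ no layer exceeds its mean by more than $\varepsilon\Delta$.

On $V_0$, replace each product distribution by one with $O(n^2)$ atoms and the same one- and two-element marginals. To do so, introduce the elements one at a time and prune the support by Carathéodory's theorem after each, as in [13]. If $\Lambda D<1$, all sets are singletons and there is nothing to round. Otherwise, apply Theorem 3.2 with the size bound $\Lambda D$. Its additive error is $O(\Lambda^2D^2\ell/\varepsilon)=O(\varepsilon\Delta)$.

The combined clustering $\pi$ satisfies

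$$d_k(\pi)\le(\rho+O(\varepsilon))\,q_k+O(\varepsilon\Delta)\quad\text{for all }k.$$

Take weighted norms, and use (10) together with $1\le\Delta\le5d_k(\pi^*)$. This shows that $\pi$ is a $(\rho+O(\varepsilon))$-approximation.

For the correct skeleton and threshold, a trial succeeds with probability at least $(2L)^{-O_\varepsilon(1)}$. We run polynomially many trials for every skeleton and threshold, and return the best clustering among their outputs and those listed by Lemma 3.5. Rescaling $\varepsilon$ completes the proof. ∎

## IV. Applications

Let $\Sigma^1,\dots,\Sigma^L$ be classes of partitions of $V$, and let $w^k$ be the average of the members of $\Sigma^k$. This layer is metric, and $d_k(\pi)$ is the mean number of pairs on which $\pi$ disagrees with a member of $\Sigma^k$. Theorem 3.1 gives a $(5/4+\varepsilon)$-approximation for

$$\min_\pi\max_k\frac{\lambda_k}{|\Sigma^k|}\sum_{\sigma\in\Sigma^k}\|\pi-\sigma\|_1 .$$

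With one partition per class and equal weights, this is minmax consensus clustering.

Next, suppose that each of $L$ arbitrary layers has its own tolerance $t_k>0$, and that some clustering meets all the tolerances. Taking $p=\infty$ and $\lambda_k=1/t_k$ yields one clustering with $d_k(\pi)\le(1.44+\varepsilon)t_k$ for every $k$.

The exponent of the running time grows rapidly with $1/\varepsilon$, so these guarantees are theoretical and we report no simulations.
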